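# Stochastic Multi-Armed Bandits with Reward-Dependent Delays and No Moment Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a survival trial, the reward of a treatment is also the delay with which it is observed. Bandit algorithms for this model learn the best treatment provided that every mean survival time is finite. This assumption fails as soon as some patients never relapse. We ask what fraction of the best treatment's restricted mean survival a learner can secure when nothing is assumed about the distributions. For two arms the answer is exactly 7/8. For $K$ arms it is $\frac12+\frac1{2+\ln K}$, up to an error below 0.004 that vanishes as $K$ grows. An explicit allocation rule attains these values up to any $\varepsilon>0$, and the impossibility result holds on instances that do not depend on the horizon. The loss requires both delays and infinite means: without either one, the fraction is 1. We also show that every no-regret algorithm, including Censored-UCB, has worst-case fraction zero. For bounded rewards, we determine the leading constant of the minimax cost of delay to the same accuracy.

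## 1 INTRODUCTION

Response-adaptive trials use the outcomes of earlier patients to treat later patients better. When the outcome is progression-free survival, the best outcomes are the last to be seen. Tang et al. (2024) model this by a stochastic multi-armed bandit (MAB) in which the delay equals the reward. Their Censored-UCB algorithm has nearly logarithmic regret whenever the mean rewards are finite.

Finiteness is essential to that analysis. It makes the censored means $\mathbb E[\nu_i\wedge m]$ converge, so that a short follow-up eventually ranks the arms correctly. However, survival analysis has long used models in which a fraction of the patients is cured (Berkson and Gage, 1952), and then the mean is infinite. More generally, much of a treatment's benefit may accrue on the time scale of the trial itself. Treatments can still be compared through their *restricted* mean survival (Royston and Parmar, 2013), but their ranking may never settle.

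This raises a basic question. With no assumption on the survival distributions, how much of the attainable survival can an adaptive trial deliver?

### 1.1 Our Contributions

The *efficiency* of a trial of length $T$ is the expected survival of its patients, restricted at $T$, divided by that under the best arm. Let $\rho_K$ be the best asymptotic efficiency that can be guaranteed on all $K$-armed instances. We prove that $\rho_2=7/8$ and that, for $K\ge3$,

$$\frac12+\frac1{2+\ln K}\;\le\;\rho_K\;\le\;\frac12+\frac1{2O_K},\qquad O_K=1+\frac13+\dots+\frac1{2K-1}.\tag{1}$$

The sequence $2O_K-\ln K$ decreases to $1.9635\ldots$, which is $\ln4$ plus Euler's constant. The two sides of (1) therefore differ by less than 0.004, and $\rho_K=\frac12+\frac{1+o(1)}{\ln K}$.

| $K$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_K$ is at least | 0.8750 | 0.8227 | 0.7770 | 0.7324 | 0.6513 |
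| $\rho_K$ is at most | 0.8750 | 0.8261 | 0.7798 | 0.7344 | 0.6523 |

For any $\varepsilon>0$, our algorithm comes within $\varepsilon$ of the first row on all instances, and has efficiency at least $1-\varepsilon$ whenever the means are finite. This $\varepsilon$ cannot be removed. An algorithm with sublinear regret on bounded instances has, on some fixed instance, efficiency tending to zero along a subsequence of horizons.

We then treat two special cases. For rewards bounded by $M$, the minimax cost of delay is $(\frac18+o(1))M^2$ for two arms, and we determine its constant to within 0.004 for every $K$. If the censored means grow at most like $m^\beta$, the best efficiency guaranteed for all $K$ is exactly $1/(1+\beta)$.

### 1.2 Related Literature

Lancewicki et al. (2021) study arbitrary dependence between delays and bounded rewards, and Han (2026) sharpens their guarantees. Tang et al. (2024) introduce the model used here. For rewards in $[0,M]$, their worst-case bound has a delay term $2KM^2$. Schlisselberg et al. (2025) reduce this term to order $M^2\ln K$ in our units and prove a lower bound of order $M^2$. Schlisselberg et al. (2026) study linear bandits with such delays. Xu et al. (2026) and Cui and Papanicolaou (2026) optimize the survival probability at a fixed time. In all of these works, the reward is bounded or has a finite mean.

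Competitive ratios for concave curves also arise in improving bandits (Blum and Ravichandran, 2024). There a curve advances only when its arm is pulled, and the attainable fraction is $\mathcal O(K^{-1/2})$. In our problem all curves advance with calendar time, and every pull is paid the *final* value of its curve.

We borrow several devices. Our rule has the form of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), with numerators that depend on the past allocation and the current survival rate. Ramps that flatten are used in the lower bound of Blum and Ravichandran (2024), and randomly labelled arms revealed at staggered times in that of Han (2026). Hiding a small mass far in the tail goes back to Bahadur and Savage (1956). Ashutosh et al. (2021) use it to rule out logarithmic regret over broad classes of distributions.

## 2 PROBLEM SETTING

**Notations.** We write $a\wedge b=\min\{a,b\}$, $x_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The indicator of an event is $\mathbb I\{\cdot\}$. Unless stated otherwise, $K\ge2$ is fixed in asymptotic statements.

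**The reward-dependent delay model.** Arm $i\in[K]$ has an arbitrary distribution $\nu_i$ on $(0,\infty]$. We also write $\nu_i$ for a draw from it. In round $t$, the learner chooses $a_t$, which generates an independent reward $r_t\sim\nu_{a_t}$. The outcome is reported at the end of round $t+\lceil r_t\rceil$, and never if $r_t=\infty$. Thus, for every integer $m\geq 1$, the learner knows $r_t\wedge m$ at the end of round $t+m$. Algorithms may randomize and may depend on the horizon $T$.

**Performance criterion.** Let $\mu_i(m)=\mathbb E[\nu_i\wedge m]$ and $\mu^*(m)=\max_i\mu_i(m)$. Define

$$\mathrm{Eff}_T(\nu)=\frac{\sum_{t=1}^T\mathbb E[\mu_{a_t}(T)]}{T\mu^*(T)},\qquad \rho_K=\sup_{\text{algorithms}}\ \inf_\nu\ \liminf_{T\to\infty}\mathrm{Eff}_T(\nu).$$

Suppose that the means are finite, with maximum $\mu^*$ and gaps $\Delta_i$, and let $R_T=\sum_{t\le T}\Delta_{a_t}$ be the usual pseudo-regret. Then $\mathrm{Eff}_T=1-\mathbb E[R_T]/(T\mu^*)+o(1)$. In this case, efficiency tending to 1 is the same as sublinear regret.

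## 3 OUR ALGORITHM: ALLOCATION BY SURVIVAL SHARES

A small pilot cohort estimates each function $\mu_i(\cdot)$ accurately, but it reveals only one new value per round. We isolate this difficulty in a deterministic game.

A *curve* is a concave nondecreasing function $C$ on $\{0,\dots,H\}$ with $C(0)=0<C(1)$. Its increments $S(m)=C(m)-C(m-1)$ play the role of survival rates. In the *curve game*, $K$ curves are fixed in advance. At step $m\in[H]$, the player sees $C_1(m),\dots,C_K(m)$ and chooses a probability vector $\pi(m)$. With $P_i(m)=\sum_{k\le m}\pi_i(k)$, the player's *ratio* is

$$\frac{\sum_iP_i(H)C_i(H)}{H\max_iC_i(H)}.$$

At step $m$, the allocation to arm $i$ is known to be worth at least $P_i(m)C_i(m)$. Our idea is to give each arm a probability equal to its share in the growth of this secured value.

### 3.1 Algorithm

**Algorithm 1: Survival-share rule**

*Input:* horizon $H$.

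If $K=2$, at step $m$ put all the mass on an arm that minimizes $P_i(m-1)/C_i(m)^2$.

If $K\ge3$, set $A=\lfloor H/(2+\ln K)\rfloor$ and do the following at step $m$.

1. Set $\kappa_m=\frac{2m-1}{2A}\wedge1$ and $u_m=(1-\kappa_m)/K$.
2. Find $\Lambda_m\ge\kappa_m\max_iC_i(m)$ and a probability vector $q(m)$ such that, for all $i$,
$$q_i(m)\big(\Lambda_m-\kappa_mC_i(m)\big)=u_mC_i(m)+P_i(m-1)S_i(m).$$
3. Play $\pi_i(m)=\kappa_mq_i(m)+u_m$.

Step 2 always has a solution, which is found by a one-dimensional search (Lemma A.1). It can be rewritten as

$$\Lambda_mq_i(m)=\pi_i(m)C_i(m)+P_i(m-1)S_i(m)=P_i(m)C_i(m)-P_i(m-1)C_i(m-1).\tag{2}$$

So $\Lambda_m$ is the growth of the secured value, and $q_i(m)$ is the share of arm $i$. The uniform component $u_m$ fades linearly and vanishes after step $A$.

Let $\gamma_2=7/8$, and let $\gamma_K=\frac12+\frac1{2+\ln K}$ for $K\ge3$.

**Proposition 1.** *For any $K$ curves and any $H\ge2+\ln K$, the ratio of Algorithm 1 is at least $\gamma_K-(2K+1)/H$.*

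The bandit algorithm plays this game on the empirical curves of the pilot cohort.

**Algorithm 2: Allocation from a pilot cohort**

*Input:* horizon $T$ and $\varepsilon\in(0,1)$. Set $n=\lceil\varepsilon T/(2K)\rceil$ and $w=Kn$.

1. Pull the arms cyclically for $2w$ rounds. The first $w$ pulls form the pilot. Let $\hat C_i(m)$ be the average of $r_s\wedge m$ over the $n$ pilot pulls of arm $i$.
2. If every pilot reward is at most $w$, pull a maximizer of $\hat C_i(T)$ in all remaining rounds.
3. Otherwise, run Algorithm 1 on $\hat C_1,\dots,\hat C_K$ with $H=T$, and draw $a_{2w+m}$ from $\pi(m)$ for $m\le T-2w$.

Each $\hat C_i(m)$ is known by the end of round $w+m$, and in Step 2 we have $\hat C_i(T)=\hat C_i(w)$. The algorithm therefore uses only available information.

### 3.2 Efficiency Analysis

**Theorem 1.** *On every instance, Algorithm 2 satisfies*
$$\liminf_{T\to\infty}\mathrm{Eff}_T\ge\gamma_K-\varepsilon.$$
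*If all means are finite, it satisfies $\liminf_{T\to\infty}\mathrm{Eff}_T\ge1-\varepsilon$.*

*Proof of Theorem 1 (sketch).* The error of the pilot estimates is $o(\mu^*(T))$ for all distributions, so the main step is Proposition 1. By (2), the player's total is $\sum_m\Lambda_m$, and each $\Lambda_m$ can be bounded using the best arm alone.

Suppose that this arm has the curve $C(m)=m$. After step $A$, we have $\Lambda_m=m+P(m-1)/\pi(m)$. The first term contributes the ratio $1/2$. The second term is the reciprocal of the relative growth rate of $P$. The uniform component leaves $P$ room to grow only by a factor of about $K$, so the second term averages at least about $H/\ln K$. A general curve is a mixture of ramps $m\wedge L$, and (2) is linear in the curve. Appendix B gives the full proof. □

**Remark 1.** With immediate feedback, Step 2 can always be used, and the same proof gives efficiency $1-\varepsilon$ on every instance. Thus $1-\rho_K$ is caused by the delays.

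**Remark 2.** Following the largest current value $C_i(m)$ is not enough. On the curves $C_i(m)=(1+(K-i)\eta)(m\wedge iH/K)$ with small $\eta>0$, this rule follows each arm for about $H/K$ steps. Its ratio approaches $\frac12+\frac1{2K}$, which is $3/4$ for two arms and $0.55$ for ten.

## 4 TIGHTER BOUNDS FOR SPECIAL CASES

### 4.1 Rewards with Bounded Support

When the rewards are bounded by a large integer $M$, the curve game describes the first $M$ rounds. This gives the leading constant of the delay term in the ordinary regret.

**Theorem 2 (Problem-independent).** *Let the rewards lie in $(0,M]$ and let $T\ge M$. There is an algorithm such that, on every instance,*
$$\mathbb E[R_T]\le(1-\gamma_K+o(1))M^2+34M\sqrt{KT\ln T}.$$
*Conversely, every algorithm has an instance on which*
$$\mathbb E[R_T]\ge\Big(\frac12-\frac1{2O_K}-o(1)\Big)M^2.$$
*The $o(1)$ terms vanish as $M\to\infty$, uniformly in $T$ and in the instance.*

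In particular, for two arms and $M\le T=o(M^2/\ln M)$, the minimax regret is $(\frac18+o(1))M^2$.

### 4.2 Censored Means with Polynomial Growth

For $\beta\in[0,1]$, let $\mathcal C_\beta$ be the class of instances such that

$$\liminf_{T\to\infty}\frac{\mu^*(\lceil xT\rceil)}{\mu^*(T)}\ge x^\beta\quad\text{for all }x\in(0,1].$$

Instances with finite means belong to $\mathcal C_0$. Pareto tails of index $\alpha<1$ belong to $\mathcal C_{1-\alpha}$. By concavity, every instance belongs to $\mathcal C_1$.

**Theorem 3.** *Replace the rule in Step 3 of Algorithm 2 by $a_{2w+m}\in\arg\max_i\hat C_i(m)$. Then $\liminf_T\mathrm{Eff}_T\ge\frac1{1+\beta}-\varepsilon$ on $\mathcal C_\beta$, for every $\beta$ and $K$. For $\beta>0$, every algorithm has an instance in $\mathcal C_\beta$ with $\liminf_T\mathrm{Eff}_T\le\frac1{1+\beta}+(2O_K)^{-\beta}$.*

## 5 LOWER BOUND

We now bound the loss of efficiency from below. Let $\mathcal X$ be the space of instances with rewards in $\{1,2,\dots\}$, with the distance $\sum_i\mathrm{TV}(\nu_i,\nu_i')$. This metric space is complete. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, a residual set is dense, and in particular nonempty.

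**Theorem 4.** *For every algorithm, the instances satisfying*
$$\liminf_{T\to\infty}\mathrm{Eff}_T\le\frac12+\frac1{2O_K}$$
*form a residual subset of $\mathcal X$.*

In the construction, each arm has the same small fraction of long survivors. Their survival times differ between arms and are assigned in random order. The learner cannot distinguish the arms whose long survivors are all still alive. Since $O_2=4/3$, Theorems 1 and 4 together give $\rho_2=7/8$ and (1).

The next result explains why Algorithm 2 spends a constant fraction of the trial on its pilot.

**Theorem 5.** *Suppose that an algorithm has $\mathbb E[R_T]=o(T)$ on every finitely supported instance in $\mathcal X$ with a unique best arm. Then $\liminf_T\mathrm{Eff}_T=0$ on a residual subset of $\mathcal X$.*

Censored-UCB satisfies this hypothesis (Tang et al., 2024, Theorem 1). The worst-case guarantee is thus discontinuous. Efficiency $1-\varepsilon$ for finite means is compatible with efficiency $\gamma_K-\varepsilon$ in general, whereas efficiency 1 for finite means forces a worst case of zero. Unlike Theorem 4, Theorem 5 does not rely on the delays.

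## 6 CONCLUSION

When the delay equals the reward, removing the finite-mean assumption makes waiting cost a constant fraction of the attainable survival. This fraction is $1/8$ for two arms and approaches $1/2$ at the rate $1/\ln K$. For $K\ge3$, we have not closed the small gap in (1), and we conjecture that its right-hand side is the exact value. Our algorithm uses the horizon, and we do not know whether an anytime algorithm attains the same constants.

## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. In *ICML*.

Ashutosh, K., Nair, J., Kagrecha, A., and Jagannathan, K. (2021). Bandit algorithms: Letting go of logarithmic regret for statistical robustness. In *AISTATS*.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

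Berkson, J. and Gage, R. P. (1952). Survival curve for cancer patients following treatment. *Journal of the American Statistical Association*, 47.

Blum, A. and Ravichandran, K. (2024). Nearly-tight approximation guarantees for the improving multi-armed bandits problem. arXiv:2404.01198.

Cui, Y. and Papanicolaou, A. (2026). Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*.

Han, Z. (2026). Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494.

Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*.

Royston, P. and Parmar, M. K. B. (2013). Restricted mean survival time: an alternative to the hazard ratio for the design and analysis of randomized trials with a time-to-event outcome. *BMC Medical Research Methodology*, 13:152.

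Schlisselberg, O., Cohen, I., Lancewicki, T., and Mansour, Y. (2025). Delay as payoff in MAB. In *AAAI*. arXiv:2408.15158.

Schlisselberg, O., Zhang, M., and Mansour, Y. (2026). Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

Tang, Y., Wang, Y., and Zheng, Z. (2024). Stochastic multi-armed bandits with strongly reward-dependent delays. In *AISTATS*.

Xu, Y., Lu, W., and Song, R. (2026). Online survival analysis: A bandit approach under Cox PH model. arXiv:2604.20296.

# Supplementary Material

## A PRELIMINARIES: AUXILIARY LEMMAS

The first lemma shows that Algorithm 1 is well defined.

**Lemma A.1.** *Given reals $c_i$ and $z_i\ge0$ for $i\in[K]$, there exist $\Lambda\ge\max_ic_i$ and a probability vector $q$ with $q_i(\Lambda-c_i)=z_i$ for all $i$.*

*Proof.* The function $\phi(\Lambda)=\sum_{i:z_i>0}z_i/(\Lambda-c_i)$ is continuous on $(\max_ic_i,\infty)$ and tends to zero at infinity. If it takes the value 1, use that $\Lambda$ and set $q_i=z_i/(\Lambda-c_i)$.

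Otherwise $\phi<1$ on the whole interval. Then every maximizer of $c_i$ has $z_i=0$, and $\phi(\max_ic_i)\le1$. Take $\Lambda=\max_ic_i$, set $q_i=z_i/(\Lambda-c_i)$ when $z_i>0$, and give the remaining mass to a maximizer. □

The second lemma limits how long an allocation can keep growing quickly. For $x,y>0$, define

$$g_y(x)=\begin{cases}y^2/(4x),&x\le y/2,\\(y-x)_+,&x>y/2.\end{cases}$$

This function is continuous and nonincreasing in $x$, and $g_y(x)\le y^2/(4x)$.

**Lemma A.2.** *Let $P(A)>0$, and let $P(m)=P(m-1)+\pi(m)$ with $\pi(m)\in(0,1]$ for $A<m\le L$. For every $y>0$,*
$$\sum_{m=A+1}^L\frac{P(m-1)}{\pi(m)}\ge y(L-A)-\int_{P(A)}^\infty g_y(x)\,dx-\frac{y^2}{4P(A)}.$$

*Proof.* We claim that $x/\pi\ge y-\pi g_y(x)$ for $x>0$ and $\pi\in(0,1]$. For $x\le y/2$, this is the AM–GM inequality. For $x\ge y$, it is immediate. For $y/2<x<y$, it follows from $x/\pi-x\ge(1-\pi)x\ge(1-\pi)(y-x)$.

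Since $g_y$ is nonincreasing and $\pi(m)\le1$,
$$\pi(m)g_y(P(m-1))\le\int_{P(m-1)}^{P(m)}g_y(x)\,dx+g_y(P(m-1))-g_y(P(m)).$$
Apply the claim with $x=P(m-1)$ and sum over $m$. □

The third lemma controls the pilot. Write $e_m=\max_i|\hat C_i(m)-\mu_i(m)|$.

**Lemma A.3.** *On every instance, the pilot of Algorithm 2 satisfies $\max_{m\le T}\mathbb E[e_m]=o(\mu^*(T))$.*

*Proof.* For $m\le T$,
$$(\mathbb E[e_m])^2\le\sum_i\mathrm{Var}(\hat C_i(m))\le\frac{2K}{\varepsilon}\sum_i\frac{\mathbb E[(\nu_i\wedge T)^2]}T.$$
If some mean is infinite, then $\mu^*(T)\to\infty$, and the right-hand side is at most $2K^2\mu^*(T)/\varepsilon=o(\mu^*(T)^2)$. If all means are finite, the right-hand side tends to zero by dominated convergence, while $\mu^*(T)\ge\mu^*(1)>0$. □

The last lemma turns hard instances that depend on $T$ into fixed ones. For $\beta\in(0,1]$, let $\mathcal X_\beta$ be the set of instances in $\mathcal X$ for which $\mu_i(m)/m^\beta$ is nonincreasing in $m\in\{1,2,\dots\}$ for every $i$. This set is closed and is contained in $\mathcal C_\beta$. It is preserved by taking mixtures and by truncating any arm at an integer. Moreover, $\mathcal X_1=\mathcal X$.

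**Lemma A.4.** *Fix an algorithm and $\gamma\ge0$. Suppose that for every finitely supported $\nu\in\mathcal X_\beta$ and every $\delta>0$, there are $T\ge1/\delta$ and $\nu'\in\mathcal X_\beta$ within distance $\delta$ of $\nu$ such that $\mathrm{Eff}_T(\nu')<\gamma+\delta$. Then $\liminf_T\mathrm{Eff}_T\le\gamma$ on a residual subset of $\mathcal X_\beta$.*

*Proof.* The runs on two instances at distance $d$ can be coupled to agree with probability at least $1-Td$. Their values $\mu_i(T)$ differ by at most $Td$ and are at least 1. Hence $\mathrm{Eff}_T$ is continuous, and
$$U_k=\{\nu\in\mathcal X_\beta:\mathrm{Eff}_T(\nu)<\gamma+1/k\text{ for some }T\ge k\}$$
is open in $\mathcal X_\beta$. Finitely supported instances are dense by truncation, so the hypothesis makes $U_k$ dense. The conclusion holds on $\bigcap_kU_k$. □

## B OMITTED PROOFS IN SECTION 3

**Proof of Proposition 1 for $K=2$.** Label the arms so that $y=C_1(H)/C_2(H)\le1$. If arm 1 is never chosen, the ratio is 1. Otherwise, let $m$ be the last step at which it is chosen, and put $r=C_1(m)/C_2(m)$. The rule gives $P_1(m-1)\le r^2P_2(m-1)$, so
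$$P_1(H)-1=P_1(m-1)\le\frac{mr^2}{1+r^2}\le\frac{mr}2.$$
Monotonicity gives $C_1(H)\ge C_1(m)$, and concavity gives $C_2(H)\le(H/m)C_2(m)$. Thus $mr\le Hy$. The ratio is
$$1-\frac{P_1(H)(1-y)}H\ge1-\frac{y(1-y)}2-\frac1H\ge\frac78-\frac1H.\qquad\square$$

**Proof of Proposition 1 for $K\ge3$.** Summing (2) over $i$ and $m$ gives $\sum_iP_i(H)C_i(H)=\sum_m\Lambda_m$. Fix an arm that maximizes $C_i(H)$, and drop its index from $C,S,P,\pi$ and $q$. Put $\theta=1-\frac12\ln K$. The definition of $A$ gives
$$A(2+\ln K)\le H,\qquad\text{equivalently}\qquad\theta A\ge2A-H/2.\tag{3}$$
Since $\sum_{m\le A}\kappa_m=A/2$, we have $\sum_{m\le A}u_m=A/(2K)$. Therefore $P_0:=P(A)$ lies in $[A/(2K),A]$.

*Step 1: decomposition into ramps.* Set $S(H+1)=0$ and $b_L=S(L)-S(L+1)\ge0$ for $L\in[H]$. Then
$$C(m)=\sum_Lb_L(m\wedge L),\qquad S(m)=\sum_Lb_L\mathbb I\{m\le L\}.$$
For $m\le A$, we have $u_mC(m)>0$. Hence $q(m)>0$, and (2) gives $\Lambda_m=[\pi(m)C(m)+P(m-1)S(m)]/q(m)$.

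For $m>A$, we have $\pi(m)=q(m)$ and $\Lambda_m\ge C(m)$. If also $S(m)>0$, then $\pi(m)>0$ and $\Lambda_m=C(m)+S(m)P(m-1)/\pi(m)$. Note that $b_L>0$ implies $S(m)>0$ for all $m\le L$.

It follows that $\sum_m\Lambda_m\ge\sum_{L:b_L>0}b_LW(L)$, where
$$W(L)=E(L)+\sum_{m=A+1}^H(m\wedge L)+F(L),$$
$$E(L)=\sum_{m=1}^A\frac{\pi(m)(m\wedge L)+P(m-1)\mathbb I\{m\le L\}}{q(m)},\qquad F(L)=\sum_{m=A+1}^L\frac{P(m-1)}{\pi(m)}.$$
We will show that, whenever $b_L>0$,
$$W(L)\ge L(H/2+A-2K).\tag{4}$$
Since $\sum_Lb_LL=C(H)$ and $A>H/(2+\ln K)-1$, this proves the proposition.

*Step 2: two bounds for the first $A$ steps.* Let $L\le A$ and $U(m)=\sum_{k\le m}u_k$. As $q(m)\le1$ and $P\ge U$, the $m$-th term of $E(L)$ is at least
$$\kappa_m(m\wedge L)+\big[u_m(m\wedge L)+U(m-1)\mathbb I\{m\le L\}\big].$$
The brackets telescope to $U(A)L=AL/(2K)$. Also, $m\wedge L\ge mL/A$ for $m\le A$, and $\sum_{m\le A}m\kappa_m=(A+1)(4A-1)/12\ge A^2/3$. Therefore
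$$E(L)\ge AL\Big(\frac13+\frac1{2K}\Big)\ge\theta AL\qquad(L\le A).\tag{5}$$
The last inequality holds because $\theta<1/2$ for $K=3$ and $\theta<1/3$ for $K\ge4$.

For $L\ge A$, we have
$$E(L)=E(A)=\sum_{m\le A}\Big[m\frac{\pi(m)}{q(m)}+\sum_{k<m}\frac{\pi(k)}{q(m)}\Big].$$
Put $\ell_m=\ln(K\pi(m))$, and apply $x\ge1+\ln x$ to each fraction. Each $\ell_k$ receives the total coefficient $k+(A-k)=A$, so
$$E(A)\ge A^2+A\sum_{m\le A}\ell_m-\sum_{m\le A}(2m-1)\ln(Kq(m)).$$
Since $K\pi(m)=\kappa_mKq(m)+(1-\kappa_m)$, concavity of the logarithm gives $\ell_m\ge\kappa_m\ln(Kq(m))$. That is, $(2m-1)\ln(Kq(m))\le2A\ell_m$. By Jensen's inequality,
$$E(A)\ge A^2-A\sum_{m\le A}\ell_m\ge A^2\Big(1-\ln\frac{KP_0}A\Big).\tag{6}$$

*Step 3: proof of (4).* If $L\le A$, then (5) and (3) give $W(L)\ge\theta AL+(H-A)L\ge L(H/2+A)$.

For $L>A$, we use two estimates. The first is
$$\sum_{m=A+1}^H(m\wedge L)\ge\int_A^H(x\wedge L)\,dx=HL-\frac{L^2+A^2}2.\tag{7}$$
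The second follows from Lemma A.2 and $P_0\ge A/(2K)$. For $0<y\le2A$,
$$F(L)\ge y(L-A)-\int_{P_0}^\infty g_y(x)\,dx-2KL.\tag{8}$$

Suppose that $L\ge2A$, and take $y=2A$. The integral in (8) equals $A^2\ln(A/P_0)+A^2/2$. When we add (6), (7) and (8), the terms in $P_0$ cancel. Using (3),
$$W(L)+2KL\ge HL-\frac{L^2}2+2AL-A^2(2+\ln K)\ge L\Big(\frac H2+A\Big)+\frac{(H-L)(L-2A)}2.$$
This proves (4) in this range.

Finally, suppose that $L=A+d$ with $0<d<A$, and take $y=P_0+(d\wedge P_0)$. Then $P_0\ge y/2$, so the integral in (8) equals $(d\wedge P_0)^2/2$. This gives
$$F(L)+2KL\ge P_0d+\frac{d^2}2-\frac{(d-P_0)_+^2}2.$$
Combining this with (7), the identity $(L^2+A^2)/2=d^2/2+AL$ and (3), we obtain
$$W(L)+2KL-L\Big(\frac H2+A\Big)\ge J(d):=E(A)+P_0d-\frac{(d-P_0)_+^2}2-\theta A(A+d).$$
The function $J$ is concave on $[0,A]$, and $J(0)\ge0$ by (5). With $p=P_0/A\in(0,1]$, inequality (6) gives
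$$\frac{J(A)}{A^2}\ge-\ln p-(1-p)-\frac{(1-p)^2}2\ge0,$$
because $-\ln p=\sum_{k\ge1}(1-p)^k/k$. Thus $J\ge0$ on $[0,A]$, and (4) follows. □

**Proof of Theorem 1.** Let $T$ be large and put $\hat V=\max_i\hat C_i(T)$. Set $\Gamma=1$ if Step 2 of Algorithm 2 applies, and $\Gamma=\gamma_K-(2K+1)/T$ otherwise.

Condition on the pilot rewards. They determine the curves $\hat C_i$ and all the vectors $\pi(m)$. Omitting the last $2w$ steps of the game loses at most $2w\hat V$. By Proposition 1, or directly if Step 2 applies, the conditional expectation of $\sum_{t>2w}\hat C_{a_t}(T)$ is at least $(\Gamma T-2w)\hat V$. Replacing the estimates by the true values costs at most $2Te_T$. Hence
$$\mathrm{Eff}_T\ge\mathbb E[\Gamma]-\frac{2w}T-\frac{2\mathbb E[e_T]}{\mu^*(T)}.$$
Since $2w/T\to\varepsilon$, Lemma A.3 gives the first claim.

If the means are finite, the probability that Step 2 does not apply is at most $\sum_iw\,\mathbb P(\nu_i>w)$, which tends to zero. Then $\mathbb E[\Gamma]\to1$, which gives the second claim. □

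## C OMITTED PROOFS IN SECTION 4

We prove the guarantees here. The converse statements are proved in Appendix D.

**Proof of the guarantee in Theorem 2.** We use the following bound of Tang et al. (2024, Appendix C, proof of Theorem 4). For rewards in $[0,M]$, $M\ge2$ and $T\ge K$, their Algorithm 3 satisfies
$$\mathbb E[R_T]\le32M\sqrt{KT\ln T}+2M\sum_i\Delta_i.\tag{9}$$
Run the following three phases, stopping at round $T$.

1. Perform Step 1 of Algorithm 2 with $n=\lceil M^{2/3}\rceil$.
2. Play all the steps of Algorithm 1 on the empirical curves, with $H=M$.
3. If $T\le KM^2$, discard the arms with $\hat C_i(M)<\max_j\hat C_j(M)-2M^{3/4}$. In either case, run the algorithm of (9) afresh on the remaining arms.

The first phase costs at most $2wM=o(M^2)$. We have $\hat C_i(M)\le M$ and $\mathbb E[e_M]\le M\sqrt{K/n}$. By Proposition 1, the second phase costs at most
$$(1-\gamma_K)M^2+(2K+1)M+2M\,\mathbb E[e_M]=(1-\gamma_K+o(1))M^2.$$

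Consider the third phase. If $T>KM^2$, the last term of (9) is at most $2KM^2\le2M\sqrt{KT}$. Suppose instead that $T\le KM^2$. By Hoeffding's inequality, $e_M\le M^{3/4}$ except with probability $2K\exp(-2M^{1/6})$. The regret never exceeds $KM^3$, so the exceptional event contributes $o(1)$. Outside it, a best arm is retained and all retained gaps are at most $4M^{3/4}$. The last term of (9) is then $o(M^2)$. □

**Proof of the guarantee in Theorem 3.** In Step 3, the arm $a$ pulled in round $2w+m$ satisfies $\mu_a(T)\ge\mu_a(m)\ge\mu^*(m)-2e_m$. In Step 2, it satisfies $\mu_a(T)\ge\mu^*(T)-2e_T\ge\mu^*(m)-2e_T$. Summing over $m$ and using Lemma A.3,
$$\mathrm{Eff}_T\ge\int_0^1\frac{\mu^*(\lceil xT\rceil)}{\mu^*(T)}\,dx-\frac{2w}T-o(1).$$
By Fatou's lemma, the lower limit is at least $\int_0^1x^\beta dx-\varepsilon$. □

## D OMITTED PROOFS IN SECTION 5

For $j\in[K]$, define
$$\omega_j=\frac1{(2j-1)O_K},\qquad\tau_j=j\omega_j+\sum_{k>j}\omega_k,$$
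and set $\omega_{K+1}=\tau_{K+1}=0$. Then $\tau_1=\sum_j\omega_j=1$ and $\tau_k-\tau_{k+1}=k(\omega_k-\omega_{k+1})>0$. For $\beta\in(0,1]$, put
$$G_\beta=\int_0^1\operatorname{avg}\{\tau_j^\beta:\tau_j\ge x\}\,dx,$$
where avg denotes the arithmetic mean.

**Lemma D.1.** *We have $G_1=\frac12+\frac1{2O_K}$ and $G_\beta\le\frac1{1+\beta}+(2O_K)^{-\beta}$.*

*Proof.* Splitting the integral at the points $\tau_k$,
$$G_1=\sum_k(\omega_k-\omega_{k+1})\sum_{j\le k}\tau_j=\sum_j\omega_j\tau_j=\sum_jj\omega_j^2+\frac{1-\sum_j\omega_j^2}2.$$
This equals $\frac12+\frac12\sum_j(2j-1)\omega_j^2=\frac12+\frac1{2O_K}$.

Let $v(x)=\operatorname{avg}\{\tau_j:\tau_j\ge x\}\ge x$. The function $z\mapsto z^\beta$ is concave and subadditive, so the integrand of $G_\beta$ is at most $v(x)^\beta\le x^\beta+(v(x)-x)^\beta$. By Jensen's inequality, $\int_0^1(v(x)-x)^\beta dx\le(G_1-\frac12)^\beta$. □

Let $Y$ take values in $\{1,2,\dots,\infty\}$ with $\mathbb P(Y\ge m)=m^\beta-(m-1)^\beta$. Then $\mathbb E[Y\wedge m]=m^\beta$, and $Y=\infty$ when $\beta=1$.

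Fix $\nu\in\mathcal X_\beta$, $p\in(0,1]$ and an integer $N$, and put $L_j=\lceil\tau_jN\rceil$. For a permutation $\sigma$ of $[K]$, define $\nu^\sigma\in\mathcal X_\beta$ as follows. Arm $i$ gives a copy of $Y\wedge L_{\sigma(i)}$ with probability $p$, and a draw from $\nu_i$ otherwise.

**Lemma D.2.** *Let $\sigma$ be uniformly random. Any algorithm run on $\nu^\sigma$ for at least $N$ rounds satisfies*
$$\sum_{t=1}^N\mathbb E\big[L_{\sigma(a_t)}^\beta\big]\le(G_\beta+o(1))N^{1+\beta},$$
*where the $o(1)$ term vanishes as $N\to\infty$ and does not depend on the algorithm.*

*Proof.* Condition on the learner's randomness and, for every round and arm, on the mixture coin, the draw from $\nu_i$ and the copy of $Y$. All of these are independent of $\sigma$.

No reward of size $t$ or more is reported before round $t$. Hence $a_t$ is determined by the vector $(L_{\sigma(i)}\wedge t)_{i\in[K]}$. Given this vector, an arm $i$ with $L_{\sigma(i)}\ge t$ has $\sigma(i)$ uniform on $\{j:L_j\ge t\}$. Every other arm has a smaller value of $L_{\sigma(i)}$. Thus
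$$\mathbb E\big[L_{\sigma(a_t)}^\beta\big]\le\operatorname{avg}\{L_j^\beta:L_j\ge t\}.$$
Sum over $t$ and use $L_j/N\to\tau_j$. □

**Proof of Theorem 4 and of the converse in Theorem 3.** Let $\nu\in\mathcal X_\beta$ be supported on $[B]$, and let $\delta\in(0,1)$. Take $p=\delta/K$ and $N=T$. Every $\nu^\sigma$ is within distance $\delta$ of $\nu$. It satisfies $\mu_i(T)\le B+pL_{\sigma(i)}^\beta$ and $\mu^*(T)\ge pT^\beta$. By Lemma D.2,
$$\min_\sigma\mathrm{Eff}_T(\nu^\sigma)\le\frac B{pT^\beta}+G_\beta+o(1).$$
This is below $G_\beta+\delta$ for all large $T$. By Lemma A.4, $\liminf_T\mathrm{Eff}_T\le G_\beta$ on a residual subset of the complete space $\mathcal X_\beta\subseteq\mathcal C_\beta$. Lemma D.1 now gives both statements, with $\beta=1$ for Theorem 4. □

**Proof of the converse in Theorem 2.** Take $\beta=p=1$ and $N=M$. Arm $i$ then has the deterministic reward $L_{\sigma(i)}$, and the best reward is $M$. By Lemma D.2, for some $\sigma$ the expected regret in the first $M$ rounds is at least $(1-G_1-o(1))M^2$. □

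**Proof of Theorem 5.** We verify the hypothesis of Lemma A.4 with $\beta=1$ and $\gamma=0$. Let $\nu$ be finitely supported and let $\delta>0$. Move a small mass of one best arm to a value above all the supports. This gives an instance $\nu'$ within distance $\delta/2$ of $\nu$ that has a unique best arm and is supported on some $[B]$.

Let $j$ be a suboptimal arm of $\nu'$, and let $N_j$ count its pulls in $T$ rounds. By hypothesis, $\mathbb E_{\nu'}[N_j]=o(T)$.

Put $Q=2B/\delta$. Define $\nu''$ by replacing each reward of arm $j$ with the value $T$, independently with probability $Q/T$. For large $T$, this instance is within distance $\delta$ of $\nu$. Couple the runs on $\nu'$ and $\nu''$ until the first replacement. A replacement occurs with probability at most $(Q/T)\,\mathbb E_{\nu'}[N_j]=o(1)$. Therefore $\mathbb E_{\nu''}[N_j]=o(T)$ as well.

Under $\nu''$, we have $\mu_j(T)\ge Q$, while $\mu_i(T)\le B$ for $i\ne j$. Hence, for all large $T$,
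$$\mathrm{Eff}_T(\nu'')\le\frac{\mathbb E_{\nu''}[N_j]}T+\frac BQ<\delta.\qquad\square$$
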